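\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\bF}{\mathbb{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\pagestyle{plain}
\title{A Short Proof of the Generalized\\Covering Bound for Chained Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized covering radii of a linear code measure how well several vectors can be approximated by codewords when their errors share one set of coordinates. For codes that satisfy the chain condition, Langton and Raviv bounded these radii in terms of the generalized Hamming weights. We prove their bound directly from the definitions, with one extremal choice and one count. The proof needs no extension field, no normal form of the generator matrix, no auxiliary codes and no induction. It applies to any list of codewords in any linear code, if the weights are replaced by the support sizes of the initial segments of the list. The same count justifies their covering algorithm. Using the known weight hierarchy of Reed-Muller codes, we also evaluate the bound for these codes in closed form.
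\end{abstract}

\section{Introduction}
The covering radius of a code is the largest number of coordinates that one may have to change in order to turn a vector into a codeword. Elimelech, Firer and Schwartz~\cite{EFS} extended this notion to $t$ vectors at once, with the aim of answering batches of linear queries to a database. In their $t$-th \emph{generalized} covering radius $R_t$, a coordinate is counted once, however many of the vectors are changed in it. The case of binary Reed-Muller codes was studied in~\cite{EWS}.

Langton and Raviv~\cite[Thm.~6]{LR} related $R_t$ to the Generalized Hamming Weights (GHWs) $d_1,\ldots,d_k$ of Wei~\cite{Wei}. They showed that an $[n,k]$ linear code $C$ over $\bF_q$ that satisfies the \emph{chain condition}~\cite{WY} has
\begin{equation}\label{eq:LR}
R_t(C)\le \mu_t(C)\triangleq n-\sum_{i=1}^k\Bigl\lceil\frac{d_i-d_{i-1}}{q^t}\Bigr\rceil ,
\end{equation}
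where $d_0=0$. The case $t=1$ is due to Janwa and Lal~\cite{JL}.

The proof in~\cite{LR}, which is the only one we know of, has two stages. The first establishes the case $t=1$. It permutes a generator matrix into staircase form and runs an induction over a sequence of shortened codes, combining an inequality of Mattson~\cite{Mattson} with the pigeonhole principle. The second stage reduces general $t$ to this case. It uses the identification of $R_t$ with an ordinary covering radius over $\bF_{q^t}$~\cite{EFS}, and Wei's parity-check description of the GHWs to show that the extended code has the same GHWs and is still chained.

In this note we keep only the pigeonhole count. We split the coordinates into blocks, and choose an error pattern whose numbers of zero columns in the blocks are lexicographically largest. Comparing this pattern with $q^t$ of its translates gives each term of~\eqref{eq:LR}. The whole argument is the proof of Theorem~\ref{thm:main}, which relies on no earlier result. It uses the chain condition only in its last sentence, to name the sizes of the blocks.

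The blocks and the count come from earlier work: they appear in the proof in~\cite{LR} of the bound of~\cite{JL}, and, for a single block, in~\cite[Prop.~9]{EWS}. Averaging over the neighbors of an extremal object is a standard device, and our lexicographic choice is the static counterpart of the greedy pass in~\cite[Alg.~1]{LR}. The version of the bound for an arbitrary list of codewords can also be obtained by iterating Mattson's inequality over $\bF_{q^t}$. Our contribution is thus the shorter proof, in which the rest of the machinery is not needed.

We then show that the same count proves the correctness of the algorithm of~\cite{LR}, with the same running time. Finally, the values of $\mu_t$ for Reed-Muller codes were examined numerically in~\cite{LR} for lack of a closed form, and we supply one. This last part is the only one that uses a cited theorem.

\section{Preliminaries}
Throughout, $C$ is a linear code of length $n$ over $\bF_q$, $t$ is a positive integer, and $[n]=\{1,\ldots,n\}$. The support $\supp(v)$ of a vector is the set of its nonzero coordinates, and the support of a set of vectors is the union of their supports.

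\subsection{The Generalized Covering Radius}
\begin{definition}[\cite{EFS}]\label{def:R}
The radius $R_t(C)$ is the least integer $R$ such that any $v_1,\ldots,v_t\in\bF_q^n$ admit $c_1,\ldots,c_t\in C$ with $\bigl|\bigcup_{s=1}^t\supp(v_s-c_s)\bigr|\le R$.
\end{definition}

We write the $t$ vectors as the rows of a matrix. Let $C^t$ be the space of $t\times n$ matrices whose rows lie in $C$, and let $\wt(E)$ be the number of nonzero columns of a matrix $E$. In this notation, $R_t(C)\le R$ says that every coset of $C^t$ in $\bF_q^{t\times n}$ contains a matrix $E$ with $\wt(E)\le R$. We denote the $j$-th column of $E$ by $E_j$. Note that $ag\in C^t$ for every column vector $a\in\bF_q^t$ and every codeword $g\in C$.

\subsection{Generalized Hamming Weights and Chained Codes}
\begin{definition}[\cite{Wei,WY}]\label{def:chain}
Let $\dim C=k$. For $0\le i\le k$, the GHW $d_i$ is the smallest support size of an $i$-dimensional subcode of $C$. The code is \emph{chained} if it has a basis $g_1,\ldots,g_k$ such that
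\[
|\supp(g_1)\cup\cdots\cup\supp(g_i)|=d_i\quad\text{for all }i\in[k].
\]
We call such a basis a \emph{chained basis}.
\end{definition}

\begin{definition}\label{def:blocks}
The \emph{blocks} of a list of vectors $g_1,\ldots,g_k$ are the pairwise disjoint sets
\[
B_i\triangleq\supp(g_i)\setminus\bigcup_{h<i}\supp(g_h),\qquad i\in[k].
\]
\end{definition}
Thus $g_i$ is nonzero at every coordinate of $B_i$, and is zero on $B_{i+1},\ldots,B_k$.

\subsection{Reed-Muller codes}
This subsection is needed only in Section~\ref{sec:RM}. The code $RM_q(r,m)$ consists of the evaluations on $\bF_q^m$ of the polynomials in $\bF_q[x_1,\ldots,x_m]$ of degree at most $r$. Its dimension is the number $\rho_q(r,m)$ of integers $0\le u<q^m$ whose base-$q$ digits sum to at most $r$. We use this count as the definition of $\rho_q(r,m)$ for all $r,m\ge0$.

Write $\bF_q=\{\gamma_1,\ldots,\gamma_q\}$. For $u=\sum_{\ell=1}^m e_\ell q^{m-\ell}$ with digits $0\le e_\ell<q$, let
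\[
f_u\triangleq\prod_{\ell=1}^m\prod_{s=1}^{e_\ell}(x_\ell-\gamma_s).
\]
The GHWs of Reed-Muller codes were found by Wei~\cite{Wei} for $q=2$ and by Heijnen and Pellikaan~\cite{HP} for all $q$. We use the formulation of Beelen and Datta.

\begin{theorem}[{\cite[Prop.~4.5 and Thm.~4.6]{BD}}]\label{thm:BD}
Let $1\le r\le m(q-1)$, and let $u_1>\cdots>u_k=0$ be the nonnegative integers below $q^m$ with digit sum at most $r$. Then the evaluations of $f_{u_1},\ldots,f_{u_k}$ form a chained basis of $RM_q(r,m)$, and $d_i=q^m-u_i$ for all $i\in[k]$.
\end{theorem}

\section{The bound and the algorithm}

\subsection{A direct proof}
\begin{theorem}\label{thm:main}
Let $g_1,\ldots,g_k$ be any codewords of a linear code $C\subseteq\bF_q^n$, with blocks $B_1,\ldots,B_k$. Then for every $t\ge1$,
\begin{equation}\label{eq:main}
R_t(C)\le n-\sum_{i=1}^k\Bigl\lceil\frac{|B_i|}{q^t}\Bigr\rceil .
\end{equation}
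In particular, if $C$ is chained then $R_t(C)\le\mu_t(C)$.
\end{theorem}

\begin{proof}
Let $z_i(E)$ be the number of zero columns of $E$ in $B_i$. In a given coset of $C^t$, choose $E$ for which $(z_k(E),\ldots,z_1(E))$ is lexicographically largest.

Fix $i$. For each $a\in\bF_q^t$, the matrix $E-ag_i$ lies in the same coset and agrees with $E$ on $B_{i+1},\ldots,B_k$, so $z_i(E-ag_i)\le z_i(E)$. For each $j\in B_i$, column $j$ of $E-ag_i$ is zero for exactly one $a$, namely $a=E_j/g_{i,j}$. Hence
\begin{equation}\label{eq:count}
|B_i|=\sum_{a\in\bF_q^t}z_i(E-ag_i)\le q^t z_i(E).
\end{equation}
So $E$ has at least $\lceil|B_i|/q^t\rceil$ zero columns in each of the disjoint blocks $B_i$, which gives~\eqref{eq:main}. For a chained basis $|B_i|=d_i-d_{i-1}$, and~\eqref{eq:main} becomes~\eqref{eq:LR}.
\end{proof}

Although~\eqref{eq:main} holds for all linear codes, the chain condition cannot be dropped from~\eqref{eq:LR}.

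\begin{example}
Let $C$ be the binary code spanned by
\begin{align*}
g_1&=(111\;00\;00\;00),\\
g_2&=(000\;11\;11\;00),\\
g_3&=(000\;00\;11\;11).
\end{align*}
The subcode $D$ spanned by $g_2,g_3$ has support size $6$, and its nonzero words have weight $4$. Any other two-dimensional subcode contains a nonzero word of $D$ and a word that starts with $111$, so its support size is at least $7$. Hence $(d_1,d_2,d_3)=(3,6,9)$ and $\mu_1(C)=3$. However, every codeword is constant on each of the four displayed groups of coordinates, so $(100\;10\;10\;10)$ is at distance at least $4$ from $C$. The blocks have sizes $3,4,2$, and~\eqref{eq:main} gives the exact value $R_1(C)=4$.
\end{example}

\subsection{The algorithm}
A matrix that meets the bound can be found without searching the coset, by treating the blocks from last to first. Algorithm~\ref{alg} is that of~\cite{LR}, written over $\bF_q$ and for an arbitrary list of codewords. It is also the familiar majority rule for satisfying many equations of a linear system. A sample run appears in the Appendix.

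\begin{algorithm}
\caption{Covering $t$ vectors from a list of codewords.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $g_1,\ldots,g_k\in C$ and $V\in\bF_q^{t\times n}$.
\State Compute the blocks $B_1,\ldots,B_k$, and set $E\gets V$.
\For{$i=k,k-1,\ldots,1$ with $B_i\ne\varnothing$}
\State $a\gets$ a most frequent value of $E_j/g_{i,j}$, $j\in B_i$.
\State $E\gets E-ag_i$.
\EndFor
\State \textbf{Return} $W=V-E$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
The output $W$ of Algorithm~\ref{alg} lies in $C^t$, and $\wt(V-W)$ is at most the right-hand side of~\eqref{eq:main}. If $g_1,\ldots,g_k$ is a chained basis, then $\wt(V-W)\le\mu_t(C)$.
\end{theorem}

\begin{proof}
The output is a sum of matrices $ag_i\in C^t$. The equality in~\eqref{eq:count} holds for every matrix $E$, and iteration $i$ selects the largest of its $q^t$ summands. It therefore leaves at least $\lceil|B_i|/q^t\rceil$ zero columns in $B_i$. Later iterations preserve these columns, because $g_1,\ldots,g_{i-1}$ vanish on $B_i$.
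\end{proof}

\subsection{Complexity analysis}
As usual, operations on indices have unit cost, and an operation in $\bF_q$ costs $O(\log^2q)$.

\begin{theorem}[{cf.~\cite[Thm.~8]{LR}}]
For $k\ge1$, the running time of Algorithm~\ref{alg} is $O(ntk\log^2q)$.
\end{theorem}

\begin{proof}
One scan of $g_1,\ldots,g_k$ finds the blocks. Each iteration uses $O(nt)$ field operations for the quotients and the update. The quotients are at most $n$ strings of $O(t\log q)$ bits, so radix sort finds a most frequent one in time $O(nt\log q)$. There are at most $k$ iterations.
\end{proof}

\section{Application to Reed-Muller codes}\label{sec:RM}
Theorem~\ref{thm:BD} provides an explicit chained basis of $RM_q(r,m)$, which can be passed to Algorithm~\ref{alg} as it stands. It also shows that $\mu_t$ is a difference of two redundancies.

\begin{theorem}\label{thm:RM}
Let $C=RM_q(r,m)$ with $1\le r\le m(q-1)$. For $1\le t\le m$,
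\[
\mu_t(C)=\bigl(q^m-\rho_q(r,m)\bigr)-\bigl(q^{m-t}-\rho_q(r,m-t)\bigr).
\]
For $t>m$, we have $\mu_t(C)=q^m-\rho_q(r,m)$.
\end{theorem}

\begin{proof}
If $t>m$, every ceiling in~\eqref{eq:LR} equals $1$. Assume that $t\le m$, take $u_1,\ldots,u_k$ from Theorem~\ref{thm:BD}, and let $u_0=q^m$. The intervals $J_i=\{u_i,\ldots,u_{i-1}-1\}$ partition $\{0,\ldots,q^m-1\}$, and $|J_i|=d_i-d_{i-1}$. Call an integer \emph{marked} if its digit sum is at most $r$ or it is divisible by $q^t$. We claim that $J_i$ contains exactly $\lceil|J_i|/q^t\rceil$ marked integers.

The only element of $J_i$ with digit sum at most $r$ is $u_i$. If $q^t$ divides $u_i$, then the marked elements of $J_i$ are its multiples of $q^t$, and the claim follows. Otherwise, let $w\le q^m$ be the least multiple of $q^t$ above $u_i$. To obtain $w$ from $u_i$, we set the last $t$ digits to zero and then add $q^t$. The first step lowers the digit sum by at least one, and the second raises it by at most one. So $w$ has digit sum at most $r$, and hence $u_{i-1}\le w$. Therefore $|J_i|<q^t$, and $u_i$ is the only marked element of $J_i$. This proves the claim.

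The sum in~\eqref{eq:LR} is thus the number of marked integers in $\{0,\ldots,q^m-1\}$. By inclusion-exclusion, this number is $\rho_q(r,m)+q^{m-t}-\rho_q(r,m-t)$.
\end{proof}

In the binary case, Theorems~\ref{thm:main} and~\ref{thm:RM} give, for $r,t\in[m]$,
\[
R_t(RM_2(r,m))\le\sum_{i=r+1}^{m}\left[\binom{m}{i}-\binom{m-t}{i}\right].
\]
This evaluates the bound of~\cite{LR} and does not strengthen it. In some ranges the results of~\cite{EWS} are sharper.

\appendix[A run of the algorithm]
Let $q=t=2$, and let $C$ be spanned by $g_1=(1111100)$ and $g_2=(0001111)$. The blocks are $B_1=\{1,\ldots,5\}$ and $B_2=\{6,7\}$, so~\eqref{eq:main} gives $R_2(C)\le4$. Take
\[
V=\begin{bmatrix}1&0&1&1&0&1&0\\0&1&1&1&1&1&1\end{bmatrix}.
\]
\begin{itemize}
\item \emph{Block $B_2$.} The two columns differ, so either may be chosen. With $a=(1,1)^\top$ we get
\[
E=\begin{bmatrix}1&0&1&0&1&0&1\\0&1&1&0&0&0&0\end{bmatrix}.
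\]
\item \emph{Block $B_1$.} The most frequent column is $a=(1,0)^\top$, and we get
\[
E=\begin{bmatrix}0&1&0&1&0&0&1\\0&1&1&0&0&0&0\end{bmatrix}.
\]
\end{itemize}
The output has rows $g_1+g_2$ and $g_2$, and it differs from $V$ in four columns.

This code is chained, with chained basis $g_2,g_1$ and $(d_1,d_2)=(4,7)$, so $\mu_2(C)=5$. Hence, even for a chained code, a basis that is not chained may give a better bound in Theorem~\ref{thm:main}.

\end{document}
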